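\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,bbm}
\usepackage[vlined,linesnumbered,ruled]{algorithm2e}
\usepackage{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\1}{\mathbbm{1}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\agp}[1]{\langle #1\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Stab}{\operatorname{Stab}}
\newcommand{\Pen}{\operatorname{Pen}}
\newcommand{\eq}[1]{Eq.~\eqref{#1}}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}

\title{Follow-the-Perturbed-Leader Achieves Best-of-Both-Worlds in $m$-Set Semi-Bandits for Every $m$ and without a Unique Optimum}
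\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the $m$-set semi-bandit problem, in which a learner plays $m$ out of $d$ arms in each of $n$ rounds. Follow-the-Perturbed-Leader (FTPL) is known to have $\cO(\sqrt{nmd})$ adversarial regret and logarithmic stochastic regret in this problem. However, the first bound is far from optimal when $m$ is close to $d$, and the second needs a unique optimal action and carries a large additive term. In this paper, we give one perturbation distribution, with a Gaussian left tail and a Pareto right tail, for which FTPL has the minimax adversarial regret $\cO\big((d-m)\sqrt{n\log\frac{d}{d-m}}\big)$ for every $1\le m<d$. Neither the distribution nor the learning rate depends on $m$, $d$ or $n$. In the stochastic setting with a unique optimal action, the same policy has regret $\cO(\sum_{i:\Delta_i>0}\log(n+m)/\Delta_i)$, with no further term. This solves an open problem of Zhan, Xin, Sun and Zhang. Moreover, without any uniqueness assumption, the regret is $\cO(\sum_{i:\Delta_i>0}\log(n)/\Delta_i)$ plus a term independent of $n$. To our knowledge, this was not known for FTPL even when $m=1$.
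\end{abstract}

\section{Introduction}
In a combinatorial semi-bandit problem, a learner repeatedly selects a subset of $d$ arms, pays the sum of their losses, and sees the loss of each selected arm. We study the $m$-set case, where the available subsets are those of size $m$. Performance over $n$ rounds is measured by the pseudo-regret $\Reg_n$ against the best fixed subset.

In the adversarial setting, the losses are arbitrary. For large $n$, the minimax regret is then of order $\Gamma\sqrt n$, where
\begin{equation}\label{gamma}
\Gamma:=(d-m)\sqrt{\log\frac{d}{d-m}}.
\end{equation}
See \citet[Theorem 3]{zlw}, whose lower bounds come from \citet{toprank} and \citet{koolen}. For $m\le d/2$ we have $\Gamma=\Theta(\sqrt{md})$, but for $m=d-1$ we have only $\Gamma=\sqrt{\log d}$. In the stochastic setting, the loss vectors are i.i.d. The benchmark is then $\sum_{i:\Delta_i>0}\log(n)/\Delta_i$, where $\Delta_i$ is the excess of the mean loss of arm $i$ over the $m$-th smallest mean. A policy that attains both rates without knowing the setting has a Best-of-Both-Worlds (BOBW) guarantee.

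\citet{zlw} obtained such a guarantee for every $m$ with Follow-the-Regularized-Leader (FTRL), which solves a convex program in each round. Follow-the-Perturbed-Leader (FTPL) only adds noise to the estimated losses and picks the best $m$ arms. \citet{zhan} showed that FTPL with Fr\'echet noise has adversarial regret $\cO(\sqrt{nm}(\sqrt{d\log d}+m^{5/6}))$ and logarithmic stochastic regret. \citet{chen26} improved the adversarial bound to $\cO(\sqrt{nmd})$, and \citet{matroid} extended their results to matroids.

Three gaps remain. First, $\sqrt{nmd}$ can exceed the minimax rate by a factor of order $d/\sqrt{\log d}$. \citet{zhan} asked whether any FTPL policy can match FTRL when $m\ge d/2$. Second, the stochastic bounds contain additive terms such as $m^3d/\Delta$, where $\Delta$ is the minimum gap. Such a term dominates the logarithmic one unless $n$ is exponential in $m^3$. Third, these stochastic bounds all assume that the optimal action is unique.

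\subsection{Contribution}
We address the three gaps with a single policy. It is FTPL with geometric resampling and a learning rate proportional to $1/\sqrt t$, as in the works above, but with a different perturbation distribution. We prove the following results; Table \ref{tab} gives a comparison.
\begin{enumerate}
\item The adversarial regret is $\cO(\Gamma\sqrt n)$ for every $m$ (Theorem \ref{adv}).
\item With a unique optimal action, the stochastic regret is $\cO(\sum_{i:\Delta_i>0}\log(n+m)/\Delta_i)$, and the bound is robust to corruption (Theorem \ref{sto}). Together with the first result, this answers the question of \citet{zhan}.
\item The logarithmic bound holds with any number of optimal actions, at the price of an additive term independent of $n$ (Theorem \ref{tie}).
\end{enumerate}
Technically, there are two main ingredients. The first bounds the total sensitivity of the non-leading arms by the sum of the square roots of their selection probabilities (Lemma \ref{key}). It holds in every state, so the first two results need no division into good and bad rounds. The second is a moment bound on the potential that is uniform in time (Lemma \ref{moment}). It shows that tied arms rarely have very small selection probabilities.

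\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Policy & Adversarial regret & Additive stochastic term\\
\midrule
FTRL \citep{zlw} & $\Gamma\sqrt n$ & $\sum_i\log^2(d)/\Delta_i$\\
FTPL \citep{zhan} & $\sqrt{nm}(\sqrt{d\log d}+m^{5/6})$ & $(m^2d\log d+m^{11/3}+md^2)/\Delta$\\
FTPL \citep{chen26} & $\sqrt{nmd}$ & $m^3d/\Delta$\\
FTPL (this paper) & $\Gamma\sqrt n$ & $\min\{m/\Delta,\ \sum_i\log(m)/\Delta_i\}$\\
\bottomrule
\end{tabular}
\caption{Regret bounds up to absolute constants. The last column is the term added to $\sum_i\log(n)/\Delta_i$ when the optimal action is unique. Sums run over the arms with $\Delta_i>0$.}\label{tab}
\end{table}

\subsection{Related Works}
\paragraph{FTPL}
The method goes back to \citet{hannan} and \citet{kalai}. We use its interpretation as a smoothed potential, together with differentiation through the noise density, from \citet{alst}. Geometric resampling is due to \citet{neu}. Following a conjecture of \citet{kim}, \citet{honda} and \citet{lee24} proved BOBW guarantees for $m=1$ with Fr\'echet-type tails. \citet{lee25} extended these to two-sided perturbations, including ones with a heavy right tail and a light left tail. Our distribution has that general shape; what we add is that a Gaussian left tail gives the minimax rate for large $m$. For $m$-sets, \citet{note} obtained $\cO(\sqrt{nmd})$ adversarial regret with Pareto noise. Bounding the sensitivity of an arm through its rank and its distance from the leaders is an idea of \citet{honda}, developed for $m$-sets by \citet{zhan} and \citet{chen26}. Lemma \ref{key} refines it.

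\paragraph{BOBW}
This line of work began with \citet{bs}. Semi-bandits were treated by \citet{wl}, \citet{zlw} and \citet{tsuchiya}, among others. We use the self-bounding technique of \citet{wl} and \citet{zs}. The two tails of our distribution play the roles of the two parts of the hybrid regularizer of \citet{zlw}, and \eq{master} below is an FTPL counterpart of their main inequality. For FTRL with $m=1$, the uniqueness assumption was removed by \citet{ito} and \citet{jin}. From them we borrow the idea of comparing the learner with its restriction to the optimal actions. Their estimates use the explicit form of the regularizer, which is not available for FTPL.

\section{Preliminaries}
This section fixes the notation and describes the policy.

\subsection{The Problem Setting and Notation}
Let $1\le m<d$, $k:=d-m$ and $\cA:=\{a\in\{0,1\}^d:\|a\|_1=m\}$. We identify an action with its set of arms. In round $t$, the environment chooses $\ell_t\in[0,1]^d$, and the learner chooses $A_t\in\cA$ and observes $\ell_{t,i}$ for $i\in A_t$. The pseudo-regret is
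\[
\Reg_n:=\max_{a\in\cA}\E\Big[\sum_{t=1}^n\agp{A_t-a,\ell_t}\Big].
\]
We write $\E_{t-1}$ for expectation given the history before round $t$. In the adversarial setting, $\ell_t$ may depend on this history, but not on the learner's randomness in round $t$.

In the stochastic setting, the $\ell_t$ are i.i.d.\ with mean $\nu$, and their coordinates may be dependent. We label the arms so that $\nu_1\le\dots\le\nu_d$, and set $a_\star:=\{1,\dots,m\}$ and $\Delta_i:=(\nu_i-\nu_m)^+$. Let $\cA_\star$ be the set of minimizers of $\agp{a,\nu}$ over $\cA$. We assume $\cA_\star\ne\cA$, since otherwise the regret is zero, and define
\[
\Delta:=\min_{a\in\cA\setminus\cA_\star}\agp{a-a_\star,\nu}\in(0,1].
\]
If the optimal action is unique, then $\Delta=\Delta_{m+1}$.

We write $x^\pm=\max(\pm x,0)$ and $x\wedge y=\min(x,y)$, and $\|\cdot\|$ is the Euclidean norm. For differentiable $G$, let $D_G(x,y):=G(x)-G(y)-\agp{\nabla G(y),x-y}$. The letter $C$ denotes absolute positive constants that may change from line to line. The function
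\[
\chi(q):=q\sqrt{\log(e/q)},\qquad\chi(0):=0,
\]
is increasing and concave on $[0,1]$.

Our perturbation has the continuous density
\begin{equation}\label{density}
f(x):=\begin{cases}e^{-\pi x^2}&x<0,\\(1+x)^{-3}&x\ge0.\end{cases}
\end{equation}
Each half has mass $1/2$. Let $F$ be the distribution function and $\bar F:=1-F$. Throughout, $r\in\R^d$ denotes a vector of i.i.d.\ samples from $f$, independent of everything else.

\subsection{FTPL Policy}
For nonempty $\cB\subseteq\cA$, let $A^{\cB}(x)$ be a maximizer of $\agp{x,a}$ over $a\in\cB$. It is unique for almost every $x$. Thus $A(x):=A^{\cA}(x)$ selects the $m$ largest coordinates of $x$. The policy is Algorithm \ref{alg}, with
\[
s_t:=30\sqrt t,\qquad\eta_t:=1/s_t.
\]
Let $\phi^{\cB}(\lambda):=\E[A^{\cB}(r-\lambda)]$ and $\phi:=\phi^{\cA}$. We abbreviate
\[
\lambda_t:=\eta_t\hat L_t,\qquad u_t:=\eta_t\hat\ell_t,\qquad w_t:=\phi(\lambda_t)=\E_{t-1}[A_t].
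\]

\begin{algorithm}[t]
\caption{FTPL with Gaussian--Pareto perturbations}\label{alg}
\DontPrintSemicolon
Set $\hat L_1=0$.\;
\For{$t=1,2,\dots$}{
Draw $r_t$ with i.i.d.\ coordinates from \eq{density}, and play $A_t=A(r_t-\eta_t\hat L_t)$.\;
Draw fresh copies $r^{(1)},r^{(2)},\dots$ until each $i\in A_t$ has appeared in some $A(r^{(j)}-\eta_t\hat L_t)$. Let $K_{t,i}$ be the first such $j$.\;
Set $\hat\ell_{t,i}=\ell_{t,i}K_{t,i}$ for $i\in A_t$ and $\hat\ell_{t,i}=0$ otherwise. Set $\hat L_{t+1}=\hat L_t+\hat\ell_t$.\;
}
\end{algorithm}

\paragraph{Geometric Resampling}
In the analysis we continue the sequence $r^{(j)}$ forever, so that $K_{t,i}$ is defined for every arm. Given the history, $K_{t,i}$ is geometric with mean $1/w_{t,i}$ and independent of $(A_t,\ell_t)$. Its $j$-th rising factorial moment is $j!\,w_{t,i}^{-j}$. Hence
\begin{equation}\label{moments}
\E_{t-1}[\hat\ell_t]=\E_{t-1}[\ell_t],\qquad\E_{t-1}[u_{t,i}^j]\le j!\,\eta_t^j\,w_{t,i}^{1-j}\quad(j=1,2,\dots).
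\end{equation}
We also have
\begin{equation}\label{extra}
\sum_{i=1}^d\E_{t-1}[A_{t,i}(K_{t,i}-1)]=\sum_{i=1}^d(1-w_{t,i})=k.
\end{equation}
So a round uses at most $k+1$ resamples in expectation, each of which takes $\cO(d)$ time.

\paragraph{Potential Functions}
Define
\[
\Psi_{\cB}(\lambda):=\E\Big[\max_{a\in\cB}\agp{r-\lambda,a}\Big]-m\E[r_1],\qquad\Psi:=\Psi_{\cA},\qquad G_{\cB}:=\Psi-\Psi_{\cB}\ge0.
\]
Each $\Psi_{\cB}$ is convex and Lipschitz, and $\nabla\Psi_{\cB}=-\phi^{\cB}$ by dominated convergence. For a single action we write $G_a(\lambda):=G_{\{a\}}(\lambda)=\Psi(\lambda)+\agp{a,\lambda}$.

\section{Main Results}
We now state the three regret bounds, followed by the decomposition on which they rest.

\begin{Thm}\label{adv}
In the adversarial setting, for all $1\le m<d$ and $n\ge1$, Algorithm \ref{alg} satisfies
\[
\Reg_n\le C\,(d-m)\sqrt{n\log\frac d{d-m}}.
\]
\end{Thm}
\noindent
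Section \ref{subadv} contains the proof. The bound is never larger than $C\sqrt{nm(d-m)}$.

\begin{Thm}\label{sto}
In the stochastic setting with a unique optimal action, Algorithm \ref{alg} satisfies
\[
\Reg_n\le CU_n,\qquad\text{where}\quad U_n:=\sum_{i=m+1}^d\frac1{\Delta_i}\log\Big(e+n\Delta_i^2+\frac m{i-m}\Big).
\]
More generally, suppose that in the adversarial setting there are numbers $0<\Delta_{m+1}\le\dots\le\Delta_d\le1$ and $\kappa\ge0$ such that
\begin{equation}\label{selfb}
\Reg_n\ge\sum_{t=1}^n\sum_{i=m+1}^d\Delta_i\E[w_{t,i}]-\kappa.
\end{equation}
Then $\Reg_n\le C(U_n+\sqrt{\kappa U_n})$.
\end{Thm}
\noindent
Section \ref{substo} contains the proof. Condition \eqref{selfb} holds, for example, when i.i.d.\ losses are corrupted by a total of at most $\kappa$ in $\ell_1$ norm. The entry in Table \ref{tab} follows from $\sum_{j\le m}\log(m/j)\le m$.

\begin{Thm}\label{tie}
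In the stochastic setting, with any number of optimal actions, Algorithm \ref{alg} satisfies
\[
\Reg_n\le C\sum_{i:\Delta_i>0}\frac{\log(e+n\Delta_i^2)}{\Delta_i}+C\,\frac{m^{7/3}d^3}{\Delta}.
\]
\end{Thm}
\noindent
The proof is sketched in Section \ref{subtie} and given in Appendix \ref{apptie}. Tied arms do not contribute to the logarithmic term. In particular, the regret is bounded in $n$ if every arm belongs to some optimal action.

\subsection{Regret Decomposition}
For nonempty $\cB\subseteq\cA$, define the stability and penalty terms
\[
\Stab_t(\cB):=s_t\E_{t-1}[D_{G_{\cB}}(\lambda_t+u_t,\lambda_t)],\qquad
\Pen_t(\cB):=s_tG_{\cB}(\hat L_t/s_t)-s_{t-1}G_{\cB}(\hat L_t/s_{t-1}).
\]
For $t=1$, the subtracted term is read as zero. When $\cB=\{a\}$, neither quantity depends on $a$, and we write $\Stab_t$ and $\Pen_t$.

\begin{Lem}\label{deco}
For every nonempty $\cB\subseteq\cA$,
\[
\E\Big[\sum_{t=1}^n\agp{w_t-\phi^{\cB}(\lambda_t),\ell_t}\Big]\le\sum_{t=1}^n\E[\Stab_t(\cB)+\Pen_t(\cB)].
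\]
Moreover, $\Stab_t(\cB)\le\Stab_t$ and $\Pen_t(\cB)\le\Pen_t$.
\end{Lem}
\noindent
The proof is in Appendix \ref{appdeco}. The left-hand side equals $\Reg_n$ when $\cB$ consists of a best fixed action. In the stochastic setting, it also equals $\Reg_n$ when $\cB=\cA_\star$.

\section{Proof Outline}
We first bound the stability and penalty terms, and then derive the theorems. Both terms are controlled by
\[
Q_a(w):=\sum_{i\notin a}\sqrt{w_i}+\sum_{i\in a}\chi(1-w_i),\qquad a\in\cA.
\]
The first sum comes from the right tail of $f$, and the second from the left tail.

\subsection{Stability Term}
Given $\lambda\in\R^d$, let $\theta_i$ be the $m$-th largest of the scores $r_j-\lambda_j$ with $j\ne i$, and let $Y_i:=\lambda_i+\theta_i$. Then $Y_i$ is independent of $r_i$. Almost surely, arm $i$ is selected if and only if $r_i>Y_i$. Therefore
\begin{equation}\label{threshold}
\phi_i(\lambda+xe_i)=\E[\bar F(Y_i+x)]\qquad(x\in\R),
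\end{equation}
where $e_i$ is the $i$-th unit vector. For $x\ge0$, this quantity decreases in $x$ at rate at most
\[
h_i(\lambda):=\E[(1+Y_i^+)^{-3}]\le1\wedge2\phi_i(\lambda).
\]
The FTRL analysis of \citet{zs} suggests comparing $h_i/\phi_i$ with $\sqrt{\phi_i}$, as \citet{honda} observed informally. The next lemma makes this comparison rigorous after summation over the non-leading arms.

\begin{Lem}\label{key}
Let $\lambda_1\le\dots\le\lambda_d$, $w=\phi(\lambda)$ and $h_i=h_i(\lambda)$. Then
\[
\sum_{i=m+1}^d\frac{h_i}{w_i}\le C\sum_{i=m+1}^d\sqrt{w_i}.
\]
Moreover, $h_i/w_i\le C(\sqrt{w_i}+d\,w_i)$ for every $1\le i\le d$.
\end{Lem}
\noindent
The proof, in Appendix \ref{appkey}, expresses all these ratios through the distribution function of the $m$-th largest score. Next we consider the contribution of one coordinate,
\[
S_{t,i}:=s_t\E_{t-1}[D_\Psi(\lambda_t+u_{t,i}e_i,\lambda_t)].
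\]
\begin{Lem}\label{stab1}
For all $t$ and $i$,
\[
S_{t,i}\le\eta_t\frac{h_i(\lambda_t)}{w_{t,i}}\qquad\text{and}\qquad S_{t,i}\le C\eta_t\big(\chi(1-w_{t,i})+e^{-t}\big).
\]
\end{Lem}
\noindent
Applying the second bound to the $m$ leading arms and the first to the others gives the following.
\begin{Lem}\label{stab2}
Let $\varepsilon_t:=k\wedge me^{-t}$. For all $t$ and $a\in\cA$, we have $\Stab_t\le CQ_a(w_t)/\sqrt t+C\varepsilon_t$.
\end{Lem}
\noindent
Both lemmas are proved in Appendix \ref{appstab}.

\subsection{Penalty Term}
\begin{Lem}\label{pen}
For all $t$ and $a\in\cA$, we have $\Pen_t\le C(s_t-s_{t-1})Q_a(w_t)\le CQ_a(w_t)/\sqrt t$.
\end{Lem}
\noindent
The proof is in Appendix \ref{apppen}. The same function $\chi$ appears in both terms because of the Gaussian tail. At the point $x$ where $F(x)=q$ is small, the penalty depends on $|x|$ and the stability on $f(x)/F(x)$. For a Gaussian tail, both are of order $\sqrt{\log(1/q)}$, so no tuning is needed to balance them.

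\subsection{Proof for Theorem \ref{adv}}\label{subadv}
Fix $a\in\cA$ and $w=w_t$. Let $\rho:=\sum_{i\notin a}w_i=\sum_{i\in a}(1-w_i)\le m\wedge k$. By concavity,
\[
Q_a(w)\le\sqrt{k\rho}+m\chi(\rho/m).
\]
Recall that $\Gamma^2=k^2\log(1+m/k)$.

If $m\le k$, then $\Gamma^2\ge km\log2$. Hence $Q_a(w)\le2\sqrt{km}\le C\Gamma$ and $\varepsilon_t\le m/\sqrt t\le C\Gamma/\sqrt t$.

If $m>k$, then $Q_a(w)\le k+k\sqrt{\log(em/k)}\le C\Gamma$. For $t\le2\log(d/k)$ we have $\varepsilon_t\le k\le\sqrt2\,\Gamma/\sqrt t$. For larger $t$ we have $\varepsilon_t\le ke^{-t/2}\le C\Gamma/\sqrt t$.

In both cases, Lemmas \ref{stab2} and \ref{pen} give
\begin{equation}\label{crude}
\Stab_t\le C\Gamma/\sqrt t,\qquad\Pen_t\le C(s_t-s_{t-1})\Gamma\le C\Gamma/\sqrt t.
\end{equation}
The theorem follows from Lemma \ref{deco}.\qed

\subsection{Proof for Theorem \ref{sto}}\label{substo}
In the stochastic setting, since $\sum_iw_{t,i}=m$,
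\begin{equation}\label{instant}
\agp{w_t-a_\star,\nu}=\sum_{i>m}\Delta_iw_{t,i}+\sum_{i\le m}(\nu_m-\nu_i)(1-w_{t,i})\ge\sum_{i>m}\Delta_iw_{t,i}.
\end{equation}
So \eq{selfb} holds with $\kappa=0$, and it is enough to prove the general statement.

We have $\sum_t\varepsilon_t\le Ck\log(e+m/k)\le CU_n$. With $a_\star=\{1,\dots,m\}$, Lemmas \ref{deco}, \ref{stab2} and \ref{pen} yield
\begin{equation}\label{master}
\Reg_n\le C\sum_{t=1}^n\frac{\E[Q_{a_\star}(w_t)]}{\sqrt t}+Ck\log(e+m/k).
\end{equation}
For $\alpha\in(0,1]$, write $\Reg_n=(1+\alpha)\Reg_n-\alpha\Reg_n$ and apply \eq{master} and \eq{selfb}. This gives $\Reg_n\le\sum_t\E[\mathrm I_t+\mathrm{II}_t]+CU_n+\alpha\kappa$, where
\[
\mathrm I_t:=\sum_{i>m}\Big(C\sqrt{\frac{w_{t,i}}t}-\frac\alpha2\Delta_iw_{t,i}\Big),\qquad
\mathrm{II}_t:=\frac C{\sqrt t}\sum_{i\le m}\chi(1-w_{t,i})-\frac\alpha2\sum_{i>m}\Delta_iw_{t,i}.
\]
Maximizing over $w_{t,i}\in[0,1]$ bounds the $i$-th summand of $\mathrm I_t$ by $\frac C\alpha(\frac1{\sqrt t}\wedge\frac1{t\Delta_i})$. Splitting the sum at $t=\Delta_i^{-2}$ shows that
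\begin{equation}\label{logsum}
\sum_{t=1}^n\Big(\frac1{\sqrt t}\wedge\frac1{t\Delta_i}\Big)\le\frac{C\log(e+n\Delta_i^2)}{\Delta_i}.
\end{equation}
Thus $\sum_t\mathrm I_t\le CU_n/\alpha$.

For $\mathrm{II}_t$, let $\rho=\sum_{i>m}w_{t,i}\le m\wedge k$. The concavity of $\chi$ and the ordering of the gaps give, respectively,
\[
\sum_{i\le m}\chi(1-w_{t,i})\le m\chi(\rho/m)\le\int_0^\rho\sqrt{\log(em/x)}\dd x,\qquad
\sum_{i>m}\Delta_iw_{t,i}\ge\int_0^\rho\Delta_{m+\lceil x\rceil}\dd x.
\]
For $b,c>0$ we have $\sum_{t\ge1}(b/\sqrt t-c)^+\le2b^2/c$. Applying this for each $x$,
\[
\sum_{t=1}^n\mathrm{II}_t\le\frac C\alpha\int_0^{m\wedge k}\frac{\log(em/x)}{\Delta_{m+\lceil x\rceil}}\dd x\le\frac C\alpha\sum_{j=1}^{m\wedge k}\frac{\log(e+m/j)}{\Delta_{m+j}}\le\frac{CU_n}\alpha.
\]
Hence $\Reg_n\le CU_n/\alpha+\alpha\kappa$. Take $\alpha=1$ if $\kappa\le U_n$, and $\alpha=\sqrt{U_n/\kappa}$ otherwise.\qed

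\subsection{Proof Sketch for Theorem \ref{tie}}\label{subtie}
If $\nu_m<\nu_{m+1}$, then Theorem \ref{tie} follows from Theorem \ref{sto}. So assume $\nu_m=\nu_{m+1}$, and let
\[
\cI:=\{i:\nu_i<\nu_m\},\qquad\cT:=\{i:\nu_i=\nu_m\},\qquad\cS:=\{i:\nu_i>\nu_m\}.
\]
An optimal action consists of $\cI$ and any $m':=m-|\cI|$ arms of $\cT$, where $1\le m'<|\cT|$. The learner may keep randomizing inside $\cT$, so $Q_a(w_t)$ need not tend to zero. We therefore apply Lemma \ref{deco} with $\cB=\cA_\star$. We bound the resulting terms through the probability of playing a suboptimal action,
\[
p_t:=\E_{t-1}[\1\{A_t\notin\cA_\star\}].
\]

We also need a measure of how far the tied arms have drifted apart. Arrange $\cT$ on a cycle, and let $\cC\subseteq\cA_\star$ consist of the actions formed by $\cI$ and $m'$ consecutive arms. Then $|\cC|\le d$. For distinct $i,j\in\cT$, some $a\in\cC$ contains $i$ but not $j$. Indeed, the starting points of the arcs through $i$ and of the arcs through $j$ form two different sets of size $m'$. Set
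\[
M:=\sqrt{md}\ge\Gamma,\qquad X_{t,a}:=G_a(\lambda_t)+2M,\qquad W_t:=\sqrt m\sum_{a\in\cC}X_{t,a}^2.
\]

\begin{Lem}\label{tiestab}
For all $t\ge1$,
\[
\Stab_t(\cA_\star)\le\frac C{\sqrt t}\Big(\sum_{i\in\cS}\sqrt{w_{t,i}}+W_tp_t^{3/4}+me^{-t}\Big)+\frac{CW_t^4}{t^2}.
\]
\end{Lem}
\begin{Lem}\label{tiepen}
For all $t\ge2$,
\[
\Pen_t(\cA_\star)\le\frac C{\sqrt t}\Big(\sum_{i\in\cS}\sqrt{w_{t,i}}+W_tp_t^{3/4}\Big).
\]
\end{Lem}
\begin{Lem}\label{moment}
For all $t\ge1$ and $a\in\cA_\star$, we have $\E[(X_{t,a}\wedge\sqrt t)^3]\le CM^3$.
\end{Lem}
\noindent
These lemmas are proved in Appendices \ref{appstab}, \ref{apppen} and \ref{appmoment}. After self-bounding, the sum over $\cS$ gives the logarithmic term. Since the exponent of $p_t$ exceeds $1/2$, the ties cost only $\cO(W_t^4/(\Delta^3t^2))$ in round $t$. We cap this cost using \eq{crude}, and Lemma \ref{moment} shows that the capped cost is summable in expectation.

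\section{Concluding Remarks}
With one fixed perturbation distribution, FTPL is minimax optimal for all $m$-set semi-bandits and has logarithmic regret in every stochastic instance. Our theorems concern the density in \eq{density}; we do not claim them for Fr\'echet noise. We have not optimized the absolute constants or evaluated the policy empirically. For small $m$, our resampling is slower than the conditional resampling of \citet{chen26}.

Two questions remain. The first is whether the additive term in Theorem \ref{tie} can be made nearly linear in $d$. The second is whether Lemma \ref{key} extends to matroids, since its proof relies on counting the scores above a common threshold.

\appendix

\section{Proof for Theorem \ref{tie}}\label{apptie}
We use the notation of Section \ref{subtie}. Let $R_t:=\agp{w_t-a_\star,\nu}$, so that $\Reg_n=\sum_t\E[R_t]$. By Lemma \ref{deco},
\[
\tfrac12\Reg_n\le\sum_{t=1}^n\E[Z_t],\qquad Z_t:=\Stab_t(\cA_\star)+\Pen_t(\cA_\star)-\tfrac12R_t.
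\]
By the second part of Lemma \ref{deco} and \eq{crude}, we always have $Z_t\le CM/\sqrt t$. Set
\[
t_0:=(m^{11/6}d^{5/2}/\Delta)^2\ge\max(M,2).
\]
The rounds $t\le t_0$ contribute at most $CM\sqrt{t_0}=Cm^{7/3}d^3/\Delta$.

Now let $t>t_0$. We have $R_t\ge\Delta p_t$ by the definition of $\Delta$. Together with \eq{instant}, this gives
\[
\tfrac12R_t\ge\tfrac14\sum_{i\in\cS}\Delta_iw_{t,i}+\tfrac14\Delta p_t.
\]
Young's inequality gives $bp^{3/4}-\Delta p/4\le Cb^4/\Delta^3$ for $b,p\ge0$. Combining Lemmas \ref{tiestab} and \ref{tiepen} with $\Delta\le1$ and $Z_t\le CM/\sqrt t$, we obtain
\[
Z_t\le C\sum_{i\in\cS}\Big(\frac1{\sqrt t}\wedge\frac1{t\Delta_i}\Big)+Cme^{-t}+C\Big(\frac M{\sqrt t}\wedge\frac{W_t^4}{\Delta^3t^2}\Big).
\]
The first term is summed by \eq{logsum}, and the second sums to at most $Cm$.

For the third term, let $\widetilde W_t:=\sqrt m\sum_{a\in\cC}(X_{t,a}^2\wedge t)\le W_t$. If $\widetilde W_t<W_t$, then $\widetilde W_t\ge t$, and so $\widetilde W_t^4/(\Delta^3t^2)\ge M/\sqrt t$. Hence replacing $W_t$ by $\widetilde W_t$ does not change the minimum. By Minkowski's inequality and Lemma \ref{moment},
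\[
\E[\widetilde W_t^{3/2}]\le C(\sqrt m\,dM^2)^{3/2}=Cm^{9/4}d^3.
\]
Using $x\wedge y\le x^{5/8}y^{3/8}$, we conclude that
\[
\sum_{t>t_0}\E\Big[\frac M{\sqrt t}\wedge\frac{\widetilde W_t^4}{\Delta^3t^2}\Big]
\le\frac{CM^{5/8}m^{9/4}d^3}{\Delta^{9/8}}\sum_{t>t_0}t^{-17/16}
\le\frac{CM^{5/8}m^{9/4}d^3}{\Delta^{9/8}\,t_0^{1/16}}=\frac{Cm^{7/3}d^3}\Delta.
\]
This proves the theorem.\qed

\section{Decomposition}\label{appdeco}
\begin{proof}[Proof for Lemma \ref{deco}]
Let $P_t:=s_tG_{\cB}(\hat L_{t+1}/s_t)$ and $P_0:=0$. These variables are integrable, since $G_{\cB}$ is Lipschitz and $\E\|\hat\ell_t\|_1\le d$. Since $\nabla G_{\cB}=\phi^{\cB}-\phi$,
\[
P_t-P_{t-1}=\Pen_t(\cB)+s_tD_{G_{\cB}}(\lambda_t+u_t,\lambda_t)-\agp{w_t-\phi^{\cB}(\lambda_t),\hat\ell_t}.
\]
Sum over $t$ and take expectations. The first claim follows from \eq{moments} and $P_n\ge0$.

Next, $G_a-G_{\cB}=\Psi_{\cB}+\agp{a,\cdot}$ is convex, so $\Stab_t(\cB)\le\Stab_t$. Finally,
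\[
\Pen_t-\Pen_t(\cB)=\omega(s_t)-\omega(s_{t-1}),\qquad\omega(s):=\E_r\Big[\max_{b\in\cB}\agp{s(r-\E r)-\hat L_t,b}\Big].
\]
The function $\omega$ is convex, and Jensen's inequality shows that it is minimized at $s=0$. Hence it is nondecreasing on $[0,\infty)$.
\end{proof}

\section{Important Facts}
This section collects properties of the perturbation and of the selection probabilities, and then proves Lemma \ref{key}.

\begin{Lem}\label{dist}
The following hold.
\begin{enumerate}
\item $\bar F(x)=\frac12(1+x)^{-2}$ for $x\ge0$, and $\E[r_1^+]=\frac12$.
\item $f/F$ is nonincreasing on $\R$, and $F(x-z)\le e^{-2z}F(x)$ for $x\le0\le z$.
\item $f(x)\le C\chi(F(x))$ for all $x$.
\item For any event $E$ of probability $q$, we have $\E[r_i^+\1_E]\le2\sqrt q$ and $\E[r_i^-\1_E]\le C\chi(q)$.
\end{enumerate}
\end{Lem}
\begin{proof}
The first item is a direct integration. For $x\le0$,
\[
\frac{F(x)}{f(x)}=\int_0^\infty e^{-2\pi|x|y-\pi y^2}\dd y.
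\]
This is nondecreasing in $x$ and at most $1/2$. On $[0,\infty)$, $f$ decreases and $F$ increases. These facts give the second item.

Restricting the integral to $y\le1/(1+|x|)$ shows that $f(x)\le C(1+|x|)F(x)$ for $x\le0$. Also, $F(x)\le e^{-\pi x^2}/2$ gives $|x|\le\sqrt{\log(1/F(x))}$. For $x\ge0$ we have $f(x)\le1\le2F(x)$. This proves the third item.

For the last item, let $q>0$ and $x_0:=\sqrt{\log(1/q)/\pi}$. Integrating the tails bounds the two expectations by $\int_0^\infty(q\wedge x^{-2})\dd x=2\sqrt q$ and by $\int_0^\infty(q\wedge e^{-\pi x^2})\dd x\le q(x_0+\frac12)$.
\end{proof}

\begin{Lem}\label{mono}
The probability $\phi_i(\lambda)\in(0,1)$ is nonincreasing in $\lambda_i$ and nondecreasing in $\lambda_j$ for $j\ne i$. If $b\in\cA$ selects $m$ smallest coordinates of $\lambda$, then $Q_b(\phi(\lambda))\le Q_a(\phi(\lambda))$ for all $a\in\cA$.
\end{Lem}
\begin{proof}
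The first statement follows from \eq{threshold}. If $\lambda_i\le\lambda_j$, swapping these two coordinates cannot increase $\phi_i$. By symmetry, $\phi_i(\lambda)\ge\phi_j(\lambda)$. Thus $b$ selects $m$ largest coordinates of $\phi(\lambda)$, and so it minimizes each of the two sums in $Q_a$.
\end{proof}

\begin{Lem}\label{potential}
For $a\in\cA$, $\lambda\in\R^d$ and $w=\phi(\lambda)$,
\[
\sum_{i\in a}w_i^{-1/2}\le\sqrt2\,(G_a(\lambda)+2m),\qquad\max_{i\in a,\,j\notin a}(\lambda_i-\lambda_j)\le G_a(\lambda).
\]
Consequently, in the setting of Section \ref{subtie}, with $\sigma_t:=\max_{i,j\in\cT}(\lambda_{t,i}-\lambda_{t,j})$,
\begin{equation}\label{Wfacts}
md\le W_t,\qquad m\sigma_t\le W_t,\qquad\sqrt m\sum_{i\in\cT}w_{t,i}^{-1}\le2W_t.
\end{equation}
\end{Lem}
\begin{proof}
Let $x=r-\lambda$ and $A=A(x)$, and let $\theta$ be the $m$-th largest coordinate of $x$. Almost surely, $\theta_i=\theta$ for $i\notin A$ and $Y_i<r_i$ for $i\in A$. Hence
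\[
\agp{x,A-a}=\sum_{j\in A\setminus a}(x_j-\theta)+\sum_{i\in a\setminus A}(\theta-x_i)\ge\sum_{i\in a}(Y_i-r_i)^+\ge\sum_{i\in a}(Y_i^+-r_i^+).
\]
Taking expectations gives $\sum_{i\in a}\E[Y_i^+]\le G_a(\lambda)+m/2$. By Jensen's inequality,
\[
w_i\ge\E[\bar F(Y_i^+)]\ge\tfrac12(1+\E[Y_i^+])^{-2}.
\]
This proves the first bound. For the second, compare $A$ with $a-e_i+e_j$ to get $G_a(\lambda)\ge\E[x_j-x_i]=\lambda_i-\lambda_j$.

Finally, \eq{Wfacts} follows from these two bounds, from $X_{t,a}\ge2M\ge2m$, and from the fact that $\cC$ separates every ordered pair in $\cT$.
\end{proof}

\subsection{Proof for Lemma \ref{key}}\label{appkey}
Adding a constant to all coordinates of $\lambda$ changes neither $w_i$ nor $h_i$. So we may assume that
\[
\sum_{j=1}^d\bar F(\lambda_j)=m-\tfrac12.
\]
Define
\[
N(y):=|\{j:r_j-\lambda_j>y\}|,\qquad H(y):=\P\{N(y)\le m-1\},
\]
and let $N_{-i}(y)$ be the same count without arm $i$. The function $H$ is positive and nondecreasing. We also set
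\[
b_i:=1+\lambda_i^+,\qquad\delta:=\lambda_m^+,\qquad\mu:=\sum_{j>m}\bar F(\lambda_j)=\sum_{j\le m}F(\lambda_j)-\tfrac12.
\]
The event $\{Y_i\le z\}$ equals $\{N_{-i}(z-\lambda_i)\le m-1\}$. For $z\ge0$ we have $\P\{r_i\le z\}\ge1/2$, and so $H(z-\lambda_i)\le\P\{Y_i\le z\}\le2H(z-\lambda_i)$. Therefore
\begin{equation}\label{wh}
w_i\ge\int_0^\infty\frac{H(z-\lambda_i)}{(1+z)^3}\dd z,\qquad
h_i=3\int_0^\infty\frac{\P\{Y_i\le z\}}{(1+z)^4}\dd z\le6\int_0^\infty\frac{H(z-\lambda_i)}{(1+z)^4}\dd z.
\end{equation}
Since $\E[N(0)]=m-\frac12$, Lemma \ref{bern} gives $H(0)\ge1/28$. Restricting the first integral to $z\ge\lambda_i^+$ yields
\begin{equation}\label{wlow}
w_i\ge\frac1{56\,b_i^2}.
\end{equation}

\paragraph{Step 1: arms with $\lambda_i\le2$ or $\lambda_i\ge2\delta$.}
We show that $h_i\le Cb_i^{-3}$ for these arms. By \eq{wlow}, this implies $h_i/w_i\le C\sqrt{w_i}$. If $\lambda_i\le2$, the claim follows from $h_i\le1$.

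For the other case we bound the lower tail of $H$. Fix $z\ge0$ and let $y=-\delta-z$. Let $U$ count the arms $j\le m$ with score at most $y$, and let $V$ count the arms $j>m$ with score above $y$. Then $U$ and $V$ are independent, and $N(y)=m-U+V$.

Since $\lambda_j-\delta\le0$ for $j\le m$, Lemma \ref{dist} gives $\E[U]\le e^{-2z}(\mu+\frac12)$. Since $y\le0$, we have $\E[V]\ge\mu$, and so
\[
\E\Big[\frac1{V+1}\Big]=\int_0^1\E[x^V]\dd x\le\int_0^1e^{-(1-x)\mu}\dd x\le1\wedge\frac1\mu.
\]
It follows that
\[
H(-\delta-z)=\P\{U\ge V+1\}\le\E[U]\,\E\Big[\frac1{V+1}\Big]\le\frac32e^{-2z}.
\]
Now let $\lambda_i\ge2\delta$. For $z\le\lambda_i/4$ we have $z-\lambda_i\le-\delta-\lambda_i/4$. Splitting the last integral in \eq{wh} at $\lambda_i/4$ gives
\[
h_i\le3e^{-\lambda_i/2}+2(1+\lambda_i/4)^{-3}\le Cb_i^{-3}.
\]

It remains to treat the arms with $2<\lambda_i<2\delta$. We may assume that such an arm exists. Then $\delta=\lambda_m>1$ and $\mu\ge F(1)-\frac12=\frac38$.

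\paragraph{Step 2: the bound for a single arm.}
The normalization gives $m-\frac12\le m-1+(k+1)\bar F(\delta)$, so $(1+\delta)^2\le d$. By \eq{wlow}, an arm with $\lambda_i<2\delta$ has $w_i\ge1/(224d)$. Hence $h_i/w_i\le2\le448\,d\,w_i$. With Step 1, this proves the second statement of the lemma.

\paragraph{Step 3: a bound in terms of the rank.}
We show that, for $i>m$,
\begin{equation}\label{rank}
\frac{h_i}{w_i}\le\frac C{b_i}+C\sqrt{\frac\mu{i-m}}.
\end{equation}
The variable $N(0)-m$ is at most the number of arms $j>m$ with a positive score, and this number has mean $\mu$. Lemma \ref{bern} and Markov's inequality thus give
\[
\P\{m\le N(0)\le m+56\mu\}\ge\tfrac1{28}-\tfrac1{56}=\tfrac1{56}.
\]
Since $\mu\ge3/8$, some $j\ge m$ satisfies $\P\{N(0)=j\}\ge c/\mu$, where $c>0$ is an absolute constant. The two monotonicity statements of Lemma \ref{bern} now imply
\begin{equation}\label{atom}
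\P\{N(y)=m-1\}\ge\frac c\mu H(y)\qquad\text{for all }y\le0.
\end{equation}
Differentiating $H$ through the Bernoulli parameters gives
\[
H'(y)=\sum_{j=1}^df(y+\lambda_j)\P\{N_{-j}(y)=m-1\}=\sum_{j=1}^d\frac{f(y+\lambda_j)}{F(y+\lambda_j)}\P\{r_j-\lambda_j\le y,\ N(y)=m-1\}.
\]
Take $y=z-\lambda_i$ with $0\le z\le\lambda_i$. For $j\le i$, the ratio in the last sum is at least $f(z)/F(z)\ge(1+z)^{-3}$ by Lemma \ref{dist}. When $N(y)=m-1$, more than $i-m$ of the arms $j\le i$ have score at most $y$. By \eq{atom},
\[
\frac{H'(z-\lambda_i)}{H(z-\lambda_i)}\ge\frac{c\,(i-m)}{\mu(1+z)^3}\qquad(0\le z\le\lambda_i).
\]
Let $\zeta:=b_i\wedge\sqrt{c(i-m)/(4\mu)}$. If $\zeta\le1$, then $h_i/w_i\le2\le2/\zeta$. Otherwise, the last display is at least $4/(1+z)$ on $[0,\zeta-1]$. So $(1+z)^{-4}H(z-\lambda_i)$ is nondecreasing on that interval, and
\[
\int_0^{\zeta-1}\frac{H(z-\lambda_i)}{(1+z)^4}\dd z\le\frac{H(\zeta-1-\lambda_i)}{\zeta^3}\le\frac2\zeta\int_{\zeta-1}^\infty\frac{H(z-\lambda_i)}{(1+z)^3}\dd z\le\frac{2w_i}\zeta.
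\]
The integral of $(1+z)^{-4}H(z-\lambda_i)$ over $[\zeta-1,\infty)$ is at most $w_i/\zeta$. By \eq{wh}, $h_i/w_i\le18/\zeta$. This proves \eq{rank}.

\paragraph{Step 4: summation.}
Let $m+1,\dots,m+n_0$ be the arms $i>m$ with $\lambda_i<2\delta$. Then
\[
\sum_{i=m+1}^{m+n_0}\sqrt{\frac\mu{i-m}}\le2\sqrt{\mu n_0}\le\frac{n_0}{1+\delta}+(1+\delta)\mu.
\]
These $n_0$ arms have $b_i\le2(1+\delta)$, so $n_0/(1+\delta)\le2\sum_{i>m}b_i^{-1}$. Every arm $i>m$ has $b_i\ge1+\delta$, so
\[
(1+\delta)\mu=\frac{1+\delta}2\sum_{i>m}b_i^{-2}\le\frac12\sum_{i>m}b_i^{-1}.
\]
By \eq{rank} and \eq{wlow}, the sum of $h_i/w_i$ over these $n_0$ arms is at most $C\sum_{i>m}\sqrt{w_i}$. Step 1 covers the remaining arms.\qed

\section{Stability Term}\label{appstab}
In this section we drop the index $t$ from $\lambda_t,u_t,w_t,\eta_t$ and $K_{t,i}$. For $x\ge0$, let
\[
J_i(x):=D_\Psi(\lambda+xe_i,\lambda)=\int_0^x\big(w_i-\phi_i(\lambda+ye_i)\big)\dd y=\int_0^x(x-y)\,\E_r[f(Y_i+y)]\dd y.
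\]
Thus $S_{t,i}=\E_{t-1}[J_i(u_i)]/\eta$.

For a set $T$ of arms, let $u_T$ agree with $u$ on $T$ and vanish elsewhere. We claim that
\begin{equation}\label{submod}
\Psi(\lambda+u)-\Psi(\lambda+u_T)+\agp{w,u-u_T}\le\sum_{i\notin T}J_i(u_i).
\end{equation}
To see this, add the coordinates $i\notin T$ one at a time. Adding $u_i$ changes $\Psi$ by $-\int_0^{u_i}\phi_i(\lambda'+ye_i)\dd y$, where $\lambda'\ge\lambda$ and $\lambda'_i=\lambda_i$. By Lemma \ref{mono}, $\phi_i(\lambda'+ye_i)\ge\phi_i(\lambda+ye_i)$, and the claim follows.

\subsection{Proof for Lemma \ref{stab1}}
For $y\ge0$ we have $f(Y_i+y)\le f(Y_i^+)$. Hence $J_i(x)\le h_i(\lambda)x^2/2$, and \eq{moments} gives the first bound.

For the second bound, let $q=1-w_i$. If $q>1/2$, the first bound gives $S_{t,i}\le2\eta\le4\eta\chi(q)$. So assume $q\le1/2$. The function $J_i$ is nondecreasing, $J_i(x)\le x^2/2$, and $u_i\le\eta K_i$. By the memoryless property of $K_i$,
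\[
\E_{t-1}[J_i(u_i)]\le J_i(\eta)+\frac{\eta^2}2\E_{t-1}[K_i^2\1\{K_i\ge2\}]=J_i(\eta)+\frac{\eta^2q}2\E_{t-1}[(1+K_i)^2]\le J_i(\eta)+C\eta^2q.
\]
It remains to bound $J_i(\eta)$. Let $0\le y\le\eta\le1/\sqrt t$. If $x\ge-2\sqrt t$, then $(\log f)'\le4\pi\sqrt t$ almost everywhere on $[x,\infty)$, so $f(x+y)\le e^{4\pi}f(x)$. If $x<-2\sqrt t$, then $f(x+y)\le f(-\sqrt t)\le e^{-t}$. By Lemma \ref{dist}, Jensen's inequality and $\E_r[F(Y_i)]=q$,
\[
\E_r[f(Y_i+y)]\le C\,\E_r[\chi(F(Y_i))]+e^{-t}\le C\chi(q)+e^{-t}.
\]
Thus $J_i(\eta)\le C\eta^2(\chi(q)+e^{-t})$. Since $q\le\chi(q)$, the lemma follows.\qed

\subsection{Proof for Lemma \ref{stab2}}
Let $b\in\cA$ select $m$ smallest coordinates of $\lambda$. Taking $T=\emptyset$ in \eq{submod} gives $\Stab_t\le\sum_iS_{t,i}$. By Lemmas \ref{stab1}, \ref{key} and \ref{mono},
\[
\Stab_t\le C\eta\big(Q_b(w)+me^{-t}\big)\le C\eta\big(Q_a(w)+me^{-t}\big).
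\]
It is now enough to show that $\Stab_t\le2k$ as well. Let $w'=\phi(\lambda+u)$. By the convexity of $\Psi$,
\[
s_tD_\Psi(\lambda+u,\lambda)\le\agp{\hat\ell_t,w-w'}\le\sum_i\hat\ell_{t,i}(1-w'_i)\le\sum_i(1-w_i')+\sum_iA_{t,i}(K_i-1).
\]
The first sum on the right equals $k$. The second has conditional mean $k$ by \eq{extra}.\qed

\subsection{Proof for Lemma \ref{tiestab}}
Write $G=G_{\cA_\star}$ and $v=u_{\cT}$. All optimal actions agree outside $\cT$, so
\[
\Psi_{\cA_\star}(\lambda+u)-\Psi_{\cA_\star}(\lambda+v)=-\sum_{i\in\cI}u_i=\agp{\nabla\Psi_{\cA_\star}(\lambda),u-v}.
\]
Together with \eq{submod}, this gives
\begin{equation}\label{split}
\Stab_t(\cA_\star)\le\sum_{i\notin\cT}S_{t,i}+s_t\E_{t-1}[D_G(\lambda+v,\lambda)].
\end{equation}

We have $\sum_{i\in\cS}w_i\le mp_t$, and $1-w_i\le p_t$ for $i\in\cI$. Apply Lemma \ref{stab1} and the second statement of Lemma \ref{key}. Since $\chi(p)\le Cp^{3/4}$ and $md\le W_t$,
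\[
\sum_{i\notin\cT}S_{t,i}\le C\eta\Big(\sum_{i\in\cS}\sqrt{w_i}+mdp_t+m\chi(p_t)+me^{-t}\Big)\le C\eta\Big(\sum_{i\in\cS}\sqrt{w_i}+W_tp_t^{3/4}+me^{-t}\Big).
\]

For the last term of \eq{split}, fix $v$. For $x\in[0,1]$, define
\[
\gamma(x):=G(\lambda+xv),\qquad p(x):=\P_r\{A(r-\lambda-xv)\notin\cA_\star\}>0.
\]
Lemma \ref{score}, applied to an indicator, gives $|p'(x)|\le C\|v\|p(x)^{3/4}$. Integrating from $p(0)=p_t$, we get $p(x)^{1/4}\le p_t^{1/4}+C\|v\|$.

Next, $\gamma'(x)=\E_r[\beta(r-\lambda-xv)]$, where $\beta(y):=\agp{v,A^{\cA_\star}(y)-A(y)}$. Since $v\ge0$, we have $|\beta|\le\sqrt m\|v\|$. Also, $\beta$ vanishes almost everywhere on $\{y:A(y)\in\cA_\star\}$. Lemma \ref{score} therefore gives $|\gamma''(x)|\le C\sqrt m\|v\|^2p(x)^{3/4}$. By Taylor's theorem,
\[
D_G(\lambda+v,\lambda)\le C\sqrt m\,\big(\|v\|^2p_t^{3/4}+\|v\|^5\big).
\]
By \eq{moments} and Minkowski's inequality in $L^{5/2}$,
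\[
\E_{t-1}\|v\|^2\le2\eta^2\sum_{i\in\cT}w_i^{-1},\qquad
\E_{t-1}\|v\|^5\le5!\,\eta^5\Big(\sum_{i\in\cT}w_i^{-8/5}\Big)^{5/2}\le5!\,\eta^5\Big(\sum_{i\in\cT}w_i^{-1}\Big)^4.
\]
By \eq{Wfacts}, the last term of \eq{split} is at most $C\eta W_tp_t^{3/4}+C\eta^4W_t^4$.\qed

\section{Penalty Term}\label{apppen}
In this section the history is fixed, and expectations are over $r$ only. Let
\[
x:=s_tr-\hat L_t,\qquad x':=s_{t-1}r-\hat L_t,\qquad A:=A(x),\qquad A':=A^{\cB}(x').
\]
Then $A$ has the conditional distribution of $A_t$. Let $g(y):=\max_{a\in\cA}\agp{y,a}-\max_{a\in\cB}\agp{y,a}\ge0$. By homogeneity, $\Pen_t(\cB)=\E[g(x)-g(x')]$. Since $g(x)\le\agp{x,A-A'}$ and $g(x')\ge\agp{x',A-A'}$,
\begin{equation}\label{path}
g(x)-g(x')\le(s_t-s_{t-1})\agp{r,A-A'}.
\end{equation}
Note also that $s_t-s_{t-1}\le30/\sqrt t$.

\subsection{Proof for Lemma \ref{pen}}
Take $\cB=\{a\}$, so that $A'=a$. By Lemma \ref{dist},
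\[
\E\agp{r,A-a}\le\sum_{i\notin a}\E[r_i^+A_i]+\sum_{i\in a}\E[r_i^-(1-A_i)]\le CQ_a(w_t).
\]
Now apply \eq{path}.\qed

\subsection{Proof for Lemma \ref{tiepen}}
Take $\cB=\cA_\star$. Let $E:=\{A\notin\cA_\star\}$, which has probability $p_t>0$. Outside $E$ we have $g(x)=0\le g(x')$. By \eq{path},
\[
\Pen_t(\cA_\star)\le(s_t-s_{t-1})\E[\1_E\agp{r,A-A'}].
\]
Set $z:=4\sigma_t+\sqrt d\,p_t^{-1/4}$. Since $A'$ contains $\cI$, and since $A$ and $A'$ each have $m$ arms,
\[
\agp{r,A-A'}\le\sum_{i\in\cS}r_i^+A_i+2mz+\sum_{i\in\cT}r_i\1\{r_i>z\}(1-A_i')+\sum_{i=1}^dr_i^-\1\{r_i^->z\}.
\]
The first sum has mean at most $2\sum_{i\in\cS}\sqrt{w_{t,i}}$ by Lemma \ref{dist}. The last sum has mean at most $d\,\E[(r_1^-)^4]/z^3\le Cd/z^3$.

For the middle sum, suppose that $i\in\cT$, $r_i>z$ and $i\notin A'$. Since $m'\ge1$, there is an arm $j\in\cT\cap A'$, and it satisfies $x'_j\ge x'_i$. As $t\ge2$,
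\[
r_j\ge r_i-\frac{s_t}{s_{t-1}}\sigma_t\ge r_i-2\sigma_t\ge\frac{r_i}2.
\]
Given $r_i$, the probability that some $j\ne i$ has $r_j\ge r_i/2$ is at most $2d/r_i^2$. So each term of the middle sum has mean at most $2d\,\E[r_i^{-1}\1\{r_i>z\}]\le d/z^3$.

Altogether,
\[
\E[\1_E\agp{r,A-A'}]\le2\sum_{i\in\cS}\sqrt{w_{t,i}}+2mzp_t+\frac{Cd^2}{z^3}\le2\sum_{i\in\cS}\sqrt{w_{t,i}}+Cm(\sigma_t+\sqrt d)\,p_t^{3/4}.
\]
The lemma follows from \eq{Wfacts}.\qed

\section{Moments of the Potential}\label{appmoment}
This section proves Lemma \ref{moment}. The decreasing learning rate contracts the potential, while the estimation noise spreads it. The constant $30$ in $s_t$ makes the contraction the stronger effect.

Fix $a\in\cA_\star$, and write $X_t=X_{t,a}$ and $\xi:=G_a(\lambda_t+u_t)-G_a(\lambda_t)$. Note that $X_t+\xi\ge0$.

\paragraph{Step 1: moments of the increment.}
By the optimality of $a$ and \eq{crude},
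\begin{equation}\label{drift}
\E_{t-1}[\xi]=\eta_t\agp{a-w_t,\nu}+\eta_t\Stab_t\le C_0M/t
\end{equation}
for an absolute constant $C_0$. Since $G_a$ is convex with gradient $a-\phi$, we have $-\agp{w_t,u_t}\le\xi\le\agp{a,u_t}$. Minkowski's inequality, \eq{moments} and Lemma \ref{potential} give
\[
\E_{t-1}[\agp{a,u_t}^2]\le2\eta_t^2\Big(\sum_{i\in a}w_{t,i}^{-1/2}\Big)^2\le4\eta_t^2X_t^2
\]
and
\[
\E_{t-1}[\agp{a,u_t}^3]\le6\eta_t^3\Big(\sum_{i\in a}w_{t,i}^{-2/3}\Big)^3\le6\eta_t^3\Big(\sum_{i\in a}w_{t,i}^{-1/2}\Big)^4\le24\eta_t^3X_t^4.
\]
The vector $u_t$ has at most $m$ nonzero coordinates, so
\[
\E_{t-1}[\agp{w_t,u_t}^2]\le m\sum_iw_{t,i}^2\E_{t-1}[u_{t,i}^2]\le2m^2\eta_t^2\le\eta_t^2X_t^2.
\]
Hence
\begin{equation}\label{ximom}
\E_{t-1}[\xi^2]\le5\eta_t^2X_t^2,\qquad\E_{t-1}[(\xi^+)^3]\le24\eta_t^3X_t^4.
\end{equation}

\paragraph{Step 2: a truncated cubic.}
For $x\ge0$, let
\[
\psi_t(x):=x^2\int_0^1(1-y)(yx\wedge s_t)\dd y.
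\]
Then $\psi_t(0)=\psi_t'(0)=0$ and $\psi_t''(x)=x\wedge s_t$. So $\psi_t$ is increasing and convex, and
\begin{equation}\label{psi}
\tfrac16x^2(x\wedge s_t)\le\psi_t(x)\le\tfrac16x^3,\qquad0\le\psi_t'(x)\le x(x\wedge s_t).
\end{equation}
By Taylor's theorem,
\[
\psi_t(X_t+\xi)\le\psi_t(X_t)+\psi_t'(X_t)\xi+\tfrac12\xi^2\big((X_t+\xi^+)\wedge s_t\big).
\]
Consider the conditional mean of the last term. If $X_t\le s_t$, then \eq{ximom} bounds it by $\frac{29}2\eta_t^2X_t^3$. If $X_t>s_t$, it is at most $\frac52\eta_t^2X_t^2s_t$. By \eq{psi}, in both cases it is at most $87\eta_t^2\psi_t(X_t)\le\psi_t(X_t)/(10t)$.

For the linear term we use \eq{drift}. By \eq{psi}, $C_0M\psi_t'(x)\le\psi_t(x)/80$ when $x\ge480C_0M$, and $C_0M\psi_t'(x)\le CM^3$ otherwise. Therefore
\begin{equation}\label{grow}
\E_{t-1}[\psi_t(X_t+\xi)]\le\Big(1+\frac9{80t}\Big)\psi_t(X_t)+\frac{CM^3}t.
\end{equation}

\paragraph{Step 3: contraction.}
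Let $\beta:=(t/(t+1))^{1/4}$. Then $\beta^2=s_t/s_{t+1}$ and $\frac1{8t}\le1-\beta\le\frac1t$. By the definition of the penalty term,
\[
s_{t+1}G_a(\lambda_{t+1})=s_tG_a(\lambda_t+u_t)+\Pen_{t+1}.
\]
With \eq{crude}, this gives
\[
X_{t+1}\le\beta^2(X_t+\xi)+(1-\beta^2)CM\le\beta\cdot\beta(X_t+\xi)+(1-\beta)\cdot2CM.
\]
The definition of $\psi_t$ shows that $\psi_{t+1}(\beta x)\le\psi_t(x)$. By convexity,
\[
\psi_{t+1}(X_{t+1})\le\beta\,\psi_t(X_t+\xi)+CM^3/t.
\]
Combining this with \eq{grow},
\[
\E[\psi_{t+1}(X_{t+1})]\le\Big(1-\frac1{80t}\Big)\E[\psi_t(X_t)]+\frac{CM^3}t.
\]
Also $X_1=\Pen_1/s_1+2M\le CM$. By induction, $\E[\psi_t(X_t)]\le CM^3$ for all $t$. Finally, $(X_t\wedge\sqrt t)^3\le6\psi_t(X_t)$ by \eq{psi}.\qed

\section{Auxiliary Lemmas}
The following two facts are standard. We include proofs for completeness.

\begin{Lem}\label{bern}
Let $N$ be a finite sum of independent Bernoulli variables with parameters in $(0,1)$.
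\begin{enumerate}
\item If $\E[N]=m-\frac12$, then $\P\{N\le m-1\}$ and $\P\{N\ge m\}$ are both at least $1/28$.
\item The ratio $\alpha_j:=\P\{N=j\}/\P\{N\le j\}$ is nonincreasing in $j\ge0$ and nondecreasing in each parameter.
\end{enumerate}
\end{Lem}
\begin{proof}
For the first item, let $\xi=N-\E[N]$ and $v=\E[\xi^2]$. Since $|\xi|\ge1/2$, we have $v\ge1/4$, and so $\E[\xi^4]\le v+3v^2\le7v^2$. H\"older's inequality gives $\E|\xi|\ge v^{3/2}/\E[\xi^4]^{1/2}\ge\sqrt{v/7}$. On the other hand, $\frac12\E|\xi|=\E[\xi^\pm]\le\sqrt{v\,\P\{\pm\xi>0\}}$. The item follows.

For the second item, the mass function of $N$ is log-concave, being a convolution of log-concave sequences. So for each $l\ge0$, the ratio $\P\{N=j-l\}/\P\{N=j\}$ is nondecreasing in $j$ on the support of $N$. Summing over $l$ shows that $\alpha_j$ is nonincreasing there, and it is zero beyond the support.

Now remove a summand with parameter $q$. Let $N'$ be the remaining sum, with ratios $\alpha'_j$. For $j\ge1$, $\alpha_j$ is the average of $\alpha'_j$ and $\alpha'_{j-1}$ with weights proportional to $(1-q)\P\{N'\le j\}$ and $q\,\P\{N'\le j-1\}$. Since $\alpha'_{j-1}\ge\alpha'_j$, it is nondecreasing in $q$. Finally, $\alpha_0=1$.
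\end{proof}

\begin{Lem}\label{score}
Let $\beta:\R^d\to\R$ be bounded and measurable, and let $\lambda,v\in\R^d$. Then $x\mapsto\E[\beta(r-\lambda-xv)]$ is continuously differentiable, and
\[
\Big|\frac{\mathrm d}{\mathrm dx}\E[\beta(r-\lambda-xv)]\Big|\le C\|\beta\|_\infty\|v\|\,\P\{\beta(r-\lambda-xv)\ne0\}^{3/4}.
\]
\end{Lem}
\begin{proof}
The density $f$ is absolutely continuous with integrable derivative. So the joint density of $r$ lies in $W^{1,1}(\R^d)$, and its translates are continuously differentiable in $L^1$. Differentiating $\int\beta(y)\prod_jf(y_j+\lambda_j+xv_j)\dd y$ shows that the derivative equals
\[
\E[\beta(r-\lambda-xv)\,\Lambda],\qquad\Lambda:=\sum_jv_j\frac{f'(r_j)}{f(r_j)}.
\]
The variables $f'(r_j)/f(r_j)$ are independent, and they have mean $\int f'=0$. They are bounded in absolute value by $3+2\pi r_j^-$, so their fourth moment is finite. Hence $\E[\Lambda^4]\le C\|v\|^4$, and H\"older's inequality completes the proof.
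\end{proof}

\end{document}
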